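# The size of the auxiliary alphabet for empirical coordination over noisy channels with strictly causal encoding

Claude

*Autonomous unpublished manuscript*

**Résumé** – La région de coordination empirique avec encodeur strictement causal est décrite par une variable auxiliaire $U$, sur laquelle opèrent les codes polaires. Nous déterminons le nombre de lettres nécessaires à $U$, à un terme additif $|\mathcal X||\mathcal S|^2$ près, pour toute source de support plein et tout canal à transitions strictement positives, de capacité non nulle et ayant assez de sorties. À source et alphabets d'entrée et d'action fixés, nous trouvons aussi l'ordre exact de l'erreur commise avec $k$ lettres sur le pire canal.

**Abstract** – The empirical coordination region for a strictly causal encoder is described by an auxiliary variable $U$, on which polar codes operate. We ask how many letters $U$ needs. Take any source of full support and any channel with positive transition probabilities, non-zero capacity and sufficiently many outputs. If $|\mathcal S|\ge3$, the answer is $|\mathcal S||\mathcal X||\mathcal Y|(|\hat{\mathcal S}|-1)$, up to an additive term $|\mathcal X||\mathcal S|^2$. For a binary source it is exactly $|\mathcal X|(|\mathcal Y|(|\hat{\mathcal S}|-1)+1)$. We also determine the loss in variational distance when only $k$ letters are allowed. For a fixed source and fixed input and action alphabets, its worst value over all channels and targets has exact order $k^{-1/2-3/(2(|\mathcal S|-1))}$.

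## 1 Introduction

Autonomous devices that share a noisy link often have to act in concert, and the signals they exchange are themselves part of the behavior to be controlled. *Empirical coordination* [1] expresses this goal by prescribing the long-run frequencies of the symbols observed and produced in the network.

For two nodes joined by a memoryless channel, with an encoder that sees only past source symbols, Cuff and Schieler [2] described the achievable frequencies by means of an auxiliary variable $U$. Cervia, Luzzi, Le Treust and Bloch [3] proposed a polar coding scheme for the targets that admit a binary $U$, and noted an extension to alphabets of prime size. They state the region with the bound $|\mathcal U|\le|\mathcal S||\mathcal X||\mathcal Y||\hat{\mathcal S}|+1$. The reach of their approach thus depends on two questions: how many letters does the whole region need, and how much is lost with $k$ letters?

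We answer both for channels with large output alphabets, under the hypotheses of Theorems 4 and 5. When the source has at least three letters, all four factors of the cardinality bound are needed. Approximate coordination is much cheaper: the loss obeys a power law in $k$ that does not involve $|\mathcal Y|$, and we find its exact exponent.

Later work on coordination has treated Markov channels [4] and finite blocklengths [5], but we know of no lower bound on $|\mathcal U|$ that approaches the product above. Tightness of a cardinality bound is known for the information bottleneck [6]. The closest tool for reducing $\mathcal U$ is channel upgrading. It gives a $k$-letter variable at the price of $O(k^{-2/(|\mathcal S|-1)})$ extra information [7], which is optimal for upgrading [8]. Our exponent is strictly larger when $|\mathcal S|\ge3$.

This exponent is the one that governs the approximation of zonoids by zonotopes in Hausdorff distance [9–12], and zonotopes correspond to binary actions. Those results do not give ours. Here the action alphabet is arbitrary and an information constraint must be kept. Moreover, the error is averaged over the channel output and is one-sided, since a more informative $U$ causes no error. Both features work against a lower bound.

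Several ideas are borrowed. Our optimality certificates are dual solutions of a convex program of the type studied in [13, 14]. The binary upper bound uses the lattice property of binary experiments [15]. Sampling within cells that few hyperplanes cross comes from [10, 11], and projecting a Gaussian vector on a convex body comes from [16].

Section 2 gives the model and the results. Section 3 constructs the targets that need many letters. Sections 4 and 5 contain the proofs of the two main theorems.

## 2 Problem statement

### 2.1 Notation

All alphabets are finite and have at least two letters. We set
$$a=|\mathcal S|,\quad r=|\mathcal X|,\quad m=|\mathcal Y|,\quad q=|\hat{\mathcal S}|,$$
$$M=m(q-1),\qquad d=a-1,\qquad \gamma=\frac12+\frac3{2d}.$$
Logarithms are natural, $\mathbb V$ is the $\ell_1$ distance, and $\mathbb D$ is the Kullback–Leibler divergence. The simplex of distributions on $\mathcal S$ is $\Delta$. An affine function on $\Delta$ is written $\ell(p)=\sum_sp_s\ell(s)$.

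### 2.2 System model and main results

The source $S^{1:n}$ is i.i.d. with a distribution $P_S$ **of full support**. The input $X^i$ is a function of $S^{1:i-1}$ and of randomness shared by the two nodes. It is sent over a memoryless channel $W=P_{Y|X}$. The actions $\hat S^{1:n}$ are a function of $Y^{1:n}$ and of the shared randomness.

**Definition 1.** The *coordination region* $\mathcal C$ is the set of distributions $P_{SXY\hat S}$ to which the joint type of $(S^{1:n},X^{1:n},Y^{1:n},\hat S^{1:n})$ can be made to converge in probability.

**Definition 2.** The *$k$-letter region* $\mathcal C_k$ is the set of $(S,X,Y,\hat S)$-marginals of distributions $P_SP_XP_{U|XS}WP_{\hat S|UY}$ such that $|\mathcal U|\le k$ and $I(U;S|X)\le I(X;Y)$.

**Theorem 3** ([2], in the form stated in [3]). $\mathcal C=\bigcup_k\mathcal C_k=\mathcal C_{armq+1}$.

The scheme of [3] is designed for $\mathcal C_2$. We study
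$$k^*=\min\{k:\mathcal C_k=\mathcal C\},\qquad \Gamma_k=\sup_{P\in\mathcal C}\ \inf_{Q\in\mathcal C_k}\mathbb V(P,Q).$$

**Theorem 4 (Exact coordination).**

(i) *For every channel, $k^*\le ra(M+1)$. If $a=2$, then $k^*\le r(M+1)$.*

(ii) *Suppose that $W$ has positive entries and non-zero capacity, and that*
$$q^m\ge r(mq)^{2a}.\tag{1}$$
*Then $k^*=r(M+1)$ if $a=2$, and $k^*\ge ra(M-a)$ if $a\ge3$.*

**Theorem 5 (Approximate coordination).**

(i) *There is $C=C(a,q)$ such that $\Gamma_k\le C\,(r/k)^{\gamma}$ for every source, every channel and every $k\ge1$.*

(ii) *Fix $P_S$, $r$ and $C_0>0$. There are $c>0$ and $k_0$ such that the following holds for all $k\ge k_0$ and $q\ge2$. Every channel with $r$ inputs, capacity at least $C_0$ and $\max_{x,y}W(y|x)\le k^{-6}$ satisfies $\Gamma_k\ge c\,k^{-\gamma}$.*

**Remark 6.** Condition (1) holds for all $q$ once $m$ is large in terms of $a$ and $r$. Both lower bounds apply, for example, to a Gaussian channel with a fixed finite constellation and a fine enough output quantizer. In Theorem 5(ii) the output alphabet has to grow with $k$, because of Theorem 4(i).

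For the channels of Theorem 4(ii), with $a\ge3$ and $r$ fixed, $k^*/(armq+1)\to1$ as $m,q\to\infty$. So even the leading constant of the bound in [3] is optimal. For $a=q=2$ the ratio tends to $1/4$. We do not determine $k^*$ exactly when $a\ge3$.

**Remark 7.** Time-sharing between schemes with $k_1,k_2,\dots$ letters stays within $\mathcal C_{k_1+k_2+\cdots}$: append the index $\Theta$ of the scheme to $U$ and use $I(X;Y|\Theta)\le I(X;Y)$. If $U$ consists of $L$ binary layers, then $k=2^L$. By Theorem 5, $\gamma^{-1}\log_2(1/\varepsilon)+O(1)$ layers are necessary and sufficient for accuracy $\varepsilon$ on all channels, when $P_S$, $r$ and $q$ are fixed. These limits concern schemes built on a single-letter auxiliary variable, as in [3].

## 3 Construction of extremal targets

**Posteriors.** Let $\Phi(p)=\mathbb D(p\Vert P_S)$. Choose $P_X$ and, for each $x$, a finitely supported probability measure $\mu_x$ on $\Delta$ with mean $P_S$. Choose also decision rules $\kappa_{x,y}(\hat s|p)$, and put
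$$P(s,x,y,\hat s)=P_X(x)W(y|x)J_{x,y}(s,\hat s),\qquad J_{x,y}(s,\hat s)=\int p_s\,\kappa_{x,y}(\hat s|p)\,d\mu_x(p).\tag{2}$$
Suppose that
$$\sum_xP_X(x)\int\Phi\,d\mu_x\le I(X;Y).\tag{3}$$
Then $P\in\mathcal C_k$ for $k=\sum_x|\operatorname{supp}\mu_x|$. Indeed, given $(x,s)$, let $U=(x,p)$ with probability $\mu_x(p)p_s/P_S(s)$. The left side of (3) is then $I(U;S|X)$.

Conversely, every member of $\mathcal C_k$ satisfies (2) and (3) with $|\operatorname{supp}\mu_x|\le k$ for each $x$. Take for $\mu_x$ the law of the posterior $P_{S|XU}$ given $X=x$.

**Input distribution.** Our targets meet (3) with equality.

**Lemma 8.** *Let $W$ have capacity at least $C_0$, and let $0<R_0\le R\le C_0/r$. There is $P_X$ with $I(X;Y)=R$ and $\min_xP_X(x)\ge c_0$, where $c_0>0$ depends only on $R_0$ and $r$. Every input distribution $Q_X$ then satisfies*
$$I_Q(X;Y)\le R+\log(1/c_0)\,\mathbb V(P_X,Q_X).$$

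*Proof.* By concavity, the uniform input has mutual information at least $C_0/r$. The value $R$ is therefore taken on the segment joining it to a point mass. Since $H(X)\ge R_0$, the weight of the uniform distribution at that point is bounded below. Finally, $I_Q(X;Y)\le\sum_xQ_X(x)\mathbb D(W(\cdot|x)\Vert P_Y)$. These divergences lie between $0$ and $\log(1/c_0)$, and their $P_X$-average is $R$. ∎

**Rigid configurations.** We force the posteriors into a prescribed set by a piecewise affine minorant of $\Phi$.

**Definition 9.** A finite set $\Omega\subset\Delta$, with maps $f_y:\Omega\to\hat{\mathcal S}$ for $y\in\mathcal Y$, is *rigid* if there are affine functions $\ell_{y,\hat s}$ such that:

- $g(p):=\sum_y\max_{\hat s}\ell_{y,\hat s}(p)\le\Phi(p)$ on $\Delta$, with equality exactly on $\Omega$;
- for $p\in\Omega$, the $y$-th maximum is attained only at $f_y(p)$.

The *signature* of $p\in\Omega$ is the array $\mathbf v(p)=\big(p_s\mathbb 1\{f_y(p)=\hat s\}\big)_{s,y,\hat s}$.

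Our minorants have the form
$$g(p)=\text{affine}+\sum_{i=1}^Mc_i\,(p_{s_i}-\beta_i)^+,\qquad c_i>0,\tag{4}$$
where the thresholds on each coordinate are distinct and their number is a multiple of $q-1$. Give each output $y$ its own group of $q-1$ thresholds $\beta_1<\dots<\beta_{q-1}$ on a common coordinate $s$. Then
$$\sum_{i=1}^{q-1}c_i(p_s-\beta_i)^+=\max_{0\le\hat s\le q-1}\ \sum_{i\le\hat s}c_i(p_s-\beta_i).$$
Away from the thresholds, the unique maximizer is $f_y(p)=\#\{i:\beta_i<p_s\}$.

Hence, if $g\le\Phi$ has a finite contact set $\Omega$ that avoids the thresholds, then $\Omega$ is rigid. The coordinates of its signature span the same functions as the $p_s$ and the $p_s\mathbb 1\{p_{s_i}>\beta_i\}$, for all $s$ and $i$.

**Binary source.** Let $\Omega$ be any $M+1$ interior points of the segment $\Delta$, and let $g$ be the maximum of the tangents to $\Phi$ at these points. By strict convexity, $g$ has the form (4), with one threshold on $p_1$ strictly between any two consecutive points. So $\Omega$ is rigid. The threshold indicators and the constant span all functions on $\Omega$, so the $M+1$ signatures are linearly independent.

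**Two layers of a lattice.** Let $a\ge3$ and assume (1). Then $m\ge2a$, and $m\ge4a$ if $q=2$. Write $m=\sum_sm_s$ with integers $m_s$ that differ by at most one, and let $M_s=m_s(q-1)$. We have $4\le M_s\le\frac32M_{s'}$ for all $s,s'$, and so
$$2\lfloor M_{s'}/2\rfloor>\tfrac34M_{s'}\ge M_s/2.\tag{5}$$

Let $I_s$ be the set of integers from $-\lfloor M_s/2\rfloor$ to $\lceil M_s/2\rceil$. For small $\delta>0$, put
$$\tau=\frac{\delta}{e^\delta-1},\qquad t_s(i)=\tau P_S(s)+\delta i>0\quad(i\in I_s).$$
For $j\in\prod_sI_s$, define
$$t(j)=(t_s(j_s))_s,\qquad T(j)=\tau+\delta\sum_sj_s,\qquad p(j)=t(j)/T(j)\in\Delta.$$
The configuration is
$$\Lambda=\Big\{j:\sum_sj_s\in\{0,1\}\Big\},\qquad\Omega=\{p(j):j\in\Lambda\}.$$

The map $j\mapsto p(j)$ is injective on $\Lambda$. This is clear within a layer. If $p(j)=p(j')=p$ with $T(j')=T(j)+\delta$, then $j'_s-j_s=p_s\in(0,1)$, which is impossible.

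Define
$$\begin{aligned}g(p)&=\tau-\log\tau+\sum_s\max_{i\in I_s}\Big[p_s\log\frac{t_s(i)}{P_S(s)}-t_s(i)\Big]\\&=\max_j\Big\{\Phi(p)-\mathbb D(p\Vert p(j))+\big[\log T(j)-T(j)\big]-\big[\log\tau-\tau\big]\Big\}.\end{aligned}$$
The function $\log T-T$ is strictly concave, and by the choice of $\tau$ it takes the same value at $\tau$ and $\tau+\delta$. It is therefore strictly smaller at every other value of $T(j)$. The second line shows that $g\le\Phi$, with equality exactly on $\Omega$. It also shows that at $p(j)\in\Omega$ the only maximizer is $j$.

In the first line, the functions $z\mapsto z\log t_s(i)-t_s(i)$ are $M_s+1$ distinct tangents of $z\log z-z$. So $g$ has the form (4), with $M_s$ thresholds on coordinate $s$. By uniqueness of the maximizer, $p(j)_s$ lies strictly inside the piece of index $j_s$. Thus $\Omega$ is rigid, and the rank of its signatures is the dimension of the following space of functions on $\Lambda$:
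$$\mathcal F=\Big\{j\mapsto\sum_s\langle\phi_s(j_s),p(j)\rangle\ :\ \phi_s:I_s\to\mathbb R^a\Big\}.$$

## 4 Proof of Theorem 4

**Upper bound.** Write a member of $\mathcal C$ as in (2) and (3), and fix $x$. The arrays $(p_s\kappa_{x,y}(\hat s|p))_{s,y,\hat s}$ have a sum over $\hat s$ that does not depend on $y$. They therefore lie in a space of dimension $a(M+1)$.

Minimize $\int\Phi\,d\nu$ over the non-negative measures $\nu$ on $\operatorname{supp}\mu_x$ that give the same $J_{x,y}$ for all $y$. These constraints fix the mass and the mean. A basic optimal solution of this linear program has at most $a(M+1)$ atoms. Doing this for each $x$ gives $k^*\le ra(M+1)$.

Now let $a=2$. Identify $p$ with $p_1$, and set $h_\nu(t)=\int(p-t)^+d\nu$ for $t\in\mathbb R$. Let $\nu_y$ be the law of the posterior of $S$ given $\hat S$ under $J_{x,y}$. For measures with mean $P_S$, Blackwell's theorem [17] says that some decision rule produces $J_{x,y}$ from $\nu$ if and only if $h_\nu\ge h_{\nu_y}$. Moreover, $h_\nu\le h_{\nu'}$ implies $\int\Phi\,d\nu\le\int\Phi\,d\nu'$.

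Each $h_{\nu_y}$ is the maximum of $0$, $P_S(1)-t$ and at most $q-1$ other affine functions. Hence $h=\max_yh_{\nu_y}$ has at most $M+1$ breakpoints. It equals $P_S(1)-t$ for $t\le0$ and vanishes for $t\ge1$. So $h=h_\nu$ for the probability measure $\nu=h''$, which has mean $P_S$ and at most $M+1$ atoms. Since $h_{\nu_y}\le h_\nu\le h_{\mu_x}$, we may replace $\mu_x$ by $\nu$. This proves (i).

**Lower bound.** We first show that a rigid configuration forces many letters.

**Lemma 10.** *Let $W$ have positive entries and capacity $C_0>0$. Let $\Omega$ be rigid, with $r|\Omega|^2\le q^m$. Let $\mu$ be a probability measure on $\Omega$ with mean $P_S$ and $0<R:=\int\Phi\,d\mu\le C_0/r$. If $\int\mathbf v\,d\mu$ is not a linear combination of fewer than $N$ signatures, then $k^*\ge rN$.*

*Proof.* Identify $\hat{\mathcal S}$ with $\mathbb Z_q$, and let $F=\{(f_y(p))_y:p\in\Omega\}\subset\mathbb Z_q^m$. Choose vectors $b_x$ successively so that the sets $F+b_x$ are disjoint. This is possible because each earlier choice excludes at most $|\Omega|^2$ vectors.

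Take $P_X$ from Lemma 8, $\mu_x=\mu$, and the decision $\hat s=f_y(p)+b_x(y)$. This defines a target in $\mathcal C$.

Let $U$ be any auxiliary variable for this target. Write $\mathbf p=P_{S|XU}$ and $\kappa_y(\cdot|u)=P_{\hat S|U=u,Y=y}$. Since $P_X(x)W(y|x)>0$, for all $x,y,s,\hat s$ we have
$$\mathbb E\big[\mathbf p_s\,\kappa_y(\hat s+b_x(y)|U)\,\big|\,X=x\big]=\int p_s\mathbb 1\{f_y(p)=\hat s\}\,d\mu.\tag{6}$$
Therefore
$$R\overset{(a)}=\mathbb E\sum_{y,\hat s}\kappa_y(\hat s+b_X(y)|U)\,\ell_{y,\hat s}(\mathbf p)\le\mathbb E\,g(\mathbf p)\le\mathbb E\,\Phi(\mathbf p)\overset{(b)}\le R,$$
where (a) follows from (6) and $g=\Phi$ on $\Omega$, and (b) is the information constraint.

Equality holds throughout. So, for every pair $(x,u)$ of positive probability, $\mathbf p$ lies in $\Omega$ and each $\kappa_y(\cdot|u)$ is the point mass at $f_y(\mathbf p)+b_x(y)$. The decisions attached to $u$ thus form a vector of $F+b_x$. In particular, no letter occurs with two different inputs. By (6), $\int\mathbf v\,d\mu$ is a combination of the signatures of the letters that occur with $x$. Each input therefore needs at least $N$ letters of its own. ∎

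Both configurations of Section 3 have $|\Omega|\le(mq)^a$, so (1) gives the size condition of Lemma 10.

For $a=2$, choose the $M+1$ points close to $P_S$, with positive weights of mean $P_S$. Their signatures are independent, so Lemma 10 applies with $N=M+1$.

For $a\ge3$, take $\delta$ so small that $\Phi\le C_0/r$ on $\Omega$. The points $p(e_s-e_{s'})=P_S+\frac\delta\tau(e_s-e_{s'})$ show that $P_S$ is interior to the convex hull of $\Omega$. The positive weights with mean $P_S$ hence form a non-empty open subset of an affine subspace of codimension $a$ in $\mathbb R^\Omega$.

The image of this set under $\mu\mapsto\int\mathbf v\,d\mu$ is open in an affine space of dimension at least $\dim\mathcal F-a$. Finitely many linear spaces of smaller dimension cannot cover it. So some $\mu$ satisfies Lemma 10 with $N=\dim\mathcal F-a$, and the next lemma completes the proof.

**Lemma 11.** $\dim\mathcal F\ge a(M-a)+a$.

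*Proof.* Consider $\phi_0\in\mathbb R^a$ and maps $\phi_s:I_s\to\mathbb R^a$ with $\phi_s(0)=\phi_s(1)=0$. These data have $a+a(M-a)$ free parameters. It suffices to show that they all vanish if
$$\langle\phi_0,t(j)\rangle+\sum_s\langle\phi_s(j_s),t(j)\rangle=0\quad\text{for all }j\in\Lambda.\tag{7}$$
Comparing $j=0$ with $j=e_s$ gives $\phi_0=0$.

We now treat the values $i=-1,2,-2,3,\dots$ in this order, for all coordinates at once. Fix $s$ with $i\in I_s$. Put $L=-i$ if $i<0$, and $L=i-1$ if $i>1$, so that $1\le L\le M_s/2$. Let $B=\min(L,\min_{s'}\lfloor M_{s'}/2\rfloor)$. By (5), $2B\ge L+1$.

Given $s'\ne s$, choose a third coordinate $s''$. Consider the two vectors $j$ with
$$j_s=i,\qquad|j_{s''}|=B,\qquad|j_{s'}|\in\{L-B,\ L-B+1\},$$
where $j_{s'}$ and $j_{s''}$ are given the sign opposite to $i$, and all other entries are zero. Both vectors lie in $\Lambda$. Their entries other than $j_s$ have absolute value at most $B\le L$, and have already been treated.

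For these vectors, (7) reads $\langle\phi_s(i),t(j)\rangle=0$. The two vectors $t(j)$ differ by $\pm\delta e_{s'}$, so the $s'$-th entry of $\phi_s(i)$ vanishes. This holds for every $s'\ne s$. Since $t_s(i)>0$, the remaining entry vanishes too. ∎

## 5 Proof of Theorem 5

### 5.1 Upper bound

Constants in this subsection depend only on $a$ and $q$. Let $Z(\mu)$ be the polytope of the arrays $J(s,\hat s)=\int p_s\kappa(\hat s|p)\,d\mu$, as $\kappa$ ranges over all decision rules. Distances to it are taken in $\ell_1$.

**Lemma 12.** *Let $\mu$ be a finitely supported probability measure on $\Delta$. Let $J$ be a random element of $Z(\mu)$ with finitely many values, and let $t\ge2$. There is a probability measure $\nu$ with at most $Ct^d$ atoms, with the same mean and the same integral of $\Phi$ as $\mu$, such that*
$$\mathbb E\operatorname{dist}(J,Z(\nu))\le Ct^{-(d+3)/2}.$$

For each $x$, apply the lemma to $\mu_x$ and $J=J_{x,Y}$, where $Y\sim W(\cdot|x)$ and $t=(k/(Cr))^{1/d}$. Replace each $J_{x,y}$ by its nearest point in the new polytope. Condition (3) is unchanged, so we obtain a member of $\mathcal C_k$ within distance $O((r/k)^\gamma)$. If $t<2$, the claim follows from $\Gamma_k\le2$. This proves (i).

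*Proof of Lemma 12.* For $\lambda=(\lambda_{\hat s})_{\hat s}$ with $\lambda_{\hat s}\in\mathbb R^a$, let $g_\lambda(p)=\max_{\hat s}\langle\lambda_{\hat s},p\rangle$. The support function of $Z(\nu)$ is $\int g_\lambda\,d\nu$, so
$$\operatorname{dist}(J,Z(\nu))=\max_{\Vert\lambda\Vert_\infty\le1}\Big(\langle\lambda,J\rangle-\int g_\lambda\,d\nu\Big).\tag{8}$$
This is convex in $J$, so we may assume that $J$ is always a vertex of $Z(\mu)$. A vertex is exposed by an open set of functionals. Choose a generic one, $\lambda^J$, with no ties on $\operatorname{supp}\mu$. Then $J$ is produced by the rule $\kappa_J(p)=\arg\max_{\hat s}\langle\lambda^J_{\hat s},p\rangle$.

*Partition.* The cutting lemma [18] states that, given $n$ hyperplanes of $\mathbb R^d$ and $1<t\le n$, the space can be divided into $O(t^d)$ possibly unbounded simplices, the interior of each meeting at most $n/t$ hyperplanes.

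It has the following consequence. If a random hyperplane almost surely avoids a finite set, that set has a partition into $O(t^d)$ parts, each of which is split with probability at most $1/t$. To see this, approximate the law of the finitely many possible splits by a uniform law on slightly perturbed hyperplanes, and apply the lemma with $2t$.

We apply this to $\operatorname{supp}\mu$. With probability $1/2$, the hyperplane is $\langle\lambda^J_{\hat s}-\lambda^J_{\hat s'},p\rangle=0$, for a uniform pair $\hat s\ne\hat s'$. Otherwise it is $p_s=u$, with $s$ and $u\in[0,1]$ uniform. Each part then has $\ell_1$ diameter at most $2a/t$, and $\kappa_J$ is non-constant on it with probability at most $q^2/t$.

Dividing the measure on each heavy part into equal fractions, write $\mu$ as a sum of at most $Ct^d$ measures $\mu_i$. Each is carried by one part and has mass $\pi_i\le t^{-d}$. Let $\mathcal N$ be the set of $i$ for which $\kappa_J$ is non-constant on $\operatorname{supp}\mu_i$. Then $\mathbb E|\mathcal N|\le Ct^{d-1}$.

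*Sampling.* Consider the non-negative measures on $\operatorname{supp}\mu_i$ that have the same integrals of $p$ and $\Phi$ as $\mu_i$. They form a polytope whose vertices have at most $a+1$ atoms. Choose a random vertex $\nu_i$ with $\mathbb E\nu_i=\mu_i$, independently for each $i$ and independently of $J$. Let $\nu=\sum_i\nu_i$.

For $i\notin\mathcal N$, equality of the means gives $\int\langle\lambda_{\kappa_J(p)},p\rangle\,d\mu_i\le\int g_\lambda\,d\nu_i$. Fix $J$ and points $p_i\in\operatorname{supp}\mu_i$. Then
$$\begin{aligned}\mathbb E_\nu\operatorname{dist}(J,Z(\nu))&\overset{(a)}\le\mathbb E\sup_\lambda\sum_{i\in\mathcal N}\int g_\lambda\,d(\mu_i-\nu_i)\\&\overset{(b)}\le2\,\mathbb E\sup_\lambda\Big|\sum_{i\in\mathcal N}\xi_i\pi_i\big(g_\lambda(p_i')-g_\lambda(p_i)\big)\Big|\\&\overset{(c)}\le Ct^{-d-1}\sqrt{|\mathcal N|}.\end{aligned}$$
Here the suprema are over $\Vert\lambda\Vert_\infty\le1$, the $\xi_i$ are independent random signs, and $p'_i$ is drawn from $\nu_i/\pi_i$. Step (a) follows from (8), and step (b) from symmetrization and Jensen's inequality.

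For (c), we use the standard bound $CB\sqrt n$ on the expected supremum of a Rademacher sum of $n$ terms, each bounded by $B$, over a VC-subgraph class of bounded index [19, Theorem 2.6.7 and Corollary 2.2.8]. Here $B=2at^{-d-1}$. The index is bounded because $u<\pi(g_\lambda(p')-g_\lambda(p))$ is a Boolean combination of $q^2$ inequalities that are affine in $\lambda$.

Averaging over $J$ gives $Ct^{-d-1+(d-1)/2}=Ct^{-(d+3)/2}$. Some realization of $\nu$ does at least as well. ∎

### 5.2 Lower bound

Constants now depend only on $P_S$, $r$ and $C_0$. The target will spread its posteriors over a random subset of a grid. Against each $k$-letter competitor, we build a payoff that rewards grid points the competitor has missed.

Write $p=P_S+v$, where $v$ belongs to the Euclidean space of zero-sum vectors, identified with $\mathbb R^d$. On $\Delta$ we have $|v|\le2$. Let $p_0=\frac12\min_sP_S(s)$. Fix a small ball around $v=0$ on which $\Phi\le C_0/r$ and all $p_s\ge p_0$. Let $\mathcal G$ be its intersection with $\delta\mathbb Z^d$, and let $K=|\mathcal G|\asymp\delta^{-d}$.

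Fix a smooth radial function $\psi$, supported in $|v|\le1/3$, with $\psi(0)=1$. For $\alpha\in\mathbb R^{\mathcal G}$, put
$$\varphi_\alpha(v)=\sum_{z\in\mathcal G}\alpha_z\,\psi\big((v-z)/\delta\big).$$
These bumps have disjoint supports. Let $\sigma_0$ be the uniform probability measure on pairs $(w,t)$, where $w$ is a unit vector of $\mathbb R^d$ and $-2\le t\le2$.

**Lemma 13.** *There are constants $\eta,A>0$ such that, for all small $\delta$, some set $\mathcal A\subset\mathcal G$ with $|\mathcal A|\ge K/8$ has the following property. For every $\mathcal T\subset\mathcal G$ with $|\mathcal T|\le\eta K$, there is a vector $\alpha=\alpha(\mathcal T)$ that vanishes on $\mathcal T$, satisfies $\sum_{z\in\mathcal A}\alpha_z\ge|\mathcal A|/2$, and admits for $|v|\le2$ a representation*
$$\varphi_\alpha(v)=\text{affine}+\int|\langle w,v\rangle-t|\,G(w,t)\,d\sigma_0,\qquad|G|\le A\delta^{-(d+3)/2}.\tag{9}$$

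We first deduce the theorem, in three steps. Choose $\delta$ to be a small constant multiple of $k^{-1/d}$, so that $rk+1\le\eta K\le Ck$. Put $\varepsilon=\delta^{(d+3)/2}/A$, which is of order $k^{-\gamma}$.

**1. Information as a mixture of binary decisions.** We have
$$\Phi(p)=\text{affine}+\tfrac12|v|^2+\sum_s\phi(p_s),\qquad\phi(t)=t\log t-t^2/2,$$
and $\phi$ is convex on $[0,1]$. Replace $\phi$ on $[0,p_0]$ by its tangent at $p_0$, and call the resulting function of $p$ by $\Psi$. Then $\Psi\le\Phi$, with equality on our ball.

Since $\int|\langle w,v\rangle-t|\,d\sigma_0=1+|v|^2/(4d)$, we obtain
$$\Psi(p)=\text{affine}+2d\int|\langle w,v\rangle-t|\,d\sigma_0+\sum_s\frac12\int_{p_0}^1|p_s-t|\Big(\frac1t-1\Big)dt.$$
By (9), adding $\varepsilon\varphi_{\alpha(\mathcal T)}$ changes the density $2d$ by at most $1$. So there is a fixed probability measure $\sigma$ on a family of affine functions $\ell_\theta$, with $|\ell_\theta|\le4$ on $\Delta$, such that for every admissible $\mathcal T$,
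$$F_{\mathcal T}(p):=\int\rho_{\mathcal T}(\theta)\,|\ell_\theta(p)|\,d\sigma(\theta)=\Psi+\varepsilon\varphi_{\alpha(\mathcal T)}+\text{affine},\qquad0\le\rho_{\mathcal T}\le C.\tag{10}$$

**2. The target.** Draw $\theta(y)$ from $\sigma$, independently for each output $y$. We claim that, for large $k$, some outcome satisfies
$$\Big|\sum_yW(y|x)\,\rho_{\mathcal T}(\theta(y))\,|\ell_{\theta(y)}(p)|-F_{\mathcal T}(p)\Big|\le\frac\varepsilon{16}\quad\text{for all }x,\ \mathcal T,\ p.\tag{11}$$
Indeed, $\sum_yW(y|x)^2\le k^{-6}$ and $\gamma\le2$. For fixed $(x,\mathcal T,p)$, Hoeffding's inequality bounds the probability of a deviation above $\varepsilon/32$ by $2e^{-c\varepsilon^2k^6}\le2e^{-c'k^2}$. There are at most $2^K=e^{O(k)}$ sets $\mathcal T$. Both terms are $C$-Lipschitz in $p$, so a net of $k^{O(1)}$ points suffices. The union bound proves the claim. Fix such an outcome.

Let $\bar z$ be the average of $\mathcal A$. In the coordinate $v$, let $\mu$ put mass $1/2$ uniformly on $\mathcal A$ and mass $1/2$ at $-\bar z$. Its mean is $P_S$, and $R:=\int\Phi\,d\mu\le C_0/r$. Since $|\mathcal A|\ge K/8$, at least half of $\mathcal A$ lies outside a fixed smaller ball. Pinsker's inequality then bounds $R$ below by a positive constant.

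Give two actions the numerical values $\pm1$, and any others the value $0$. The target $P\in\mathcal C$ is given by $P_X$ from Lemma 8, by $\mu_x=\mu$, and by the decision $\hat s=\operatorname{sgn}\ell_{\theta(y)}(p)$, with $\operatorname{sgn}0=1$.

**3. Separation from $\mathcal C_k$.** Let $Q\in\mathcal C_k$ have posterior laws $\nu_x$. The measure $\nu=\sum_xQ_X(x)\nu_x$ has mean $P_S$ and at most $rk$ atoms. Let $\mathcal T$ be the set of grid points whose bump has an atom of $\nu$, or the point $-\bar z$, in its support. Then $|\mathcal T|\le rk+1$, and $\varphi=\varphi_{\alpha(\mathcal T)}$ satisfies
$$\int\varphi\,d\nu=0,\qquad\int\varphi\,d\mu\ge\tfrac14.\tag{12}$$

Consider the bounded payoff $\omega(s,y,\hat s)=\hat s\,\rho_{\mathcal T}(\theta(y))\,\ell_{\theta(y)}(s)$. Given $y$ and the posterior $p$, its conditional mean is at most $\rho_{\mathcal T}(\theta(y))|\ell_{\theta(y)}(p)|$, with equality for the decision of the target. Hence
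$$\begin{aligned}C\,\mathbb V(P,Q)\ge\mathbb E_P\,\omega-\mathbb E_Q\,\omega&\overset{(a)}\ge\int(\Psi+\varepsilon\varphi)\,d(\mu-\nu)-\frac\varepsilon8\\&\overset{(b)}\ge R-\int\Phi\,d\nu+\frac\varepsilon8\\&\overset{(c)}\ge\frac\varepsilon8-C'\,\mathbb V(P,Q).\end{aligned}$$
Step (a) uses (10), (11) and the equality of the means. Step (b) uses (12) and $\Psi\le\Phi$, with equality on $\operatorname{supp}\mu$. Step (c) uses (3) for $Q$ and Lemma 8.

Thus $\mathbb V(P,Q)\ge ck^{-\gamma}$ for every $Q\in\mathcal C_k$. It remains to prove the lemma.

*Proof of Lemma 13.* Fourier inversion in polar coordinates gives $\psi(v)=\mathbb E_w\,\chi(\langle w,v\rangle)$, where $w$ is a uniform unit vector and
$$\chi(t)=c_d\int_{\mathbb R}|\xi|^{d-1}\,\widehat\psi(\xi e_1)\,e^{i\xi t}\,d\xi.$$
The function $\chi$ is real and smooth. One integration by parts gives $|\chi^{(j)}(t)|\le C_j/(1+|t|)$ for every $j$.

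A smooth function $f$ on $[-2,2]$ equals $\frac12\int_{-2}^2|\cdot-t|\,f''(t)\,dt$ up to an affine term. So the identity in (9) holds with $G=2\delta^{-2}H_\alpha$, where
$$H_\alpha(w,t)=\sum_{z\in\mathcal G}\alpha_z\,\chi''\Big(\frac{t-\langle w,z\rangle}\delta\Big).$$
This formula defines $H_\alpha$ on all of $\mathbb R^{d+1}$. Cover the support of $\sigma_0$ by at most $C_1K$ cubes of side $\delta$, on which $|w|\ge1/2$.

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^{\mathcal G}$. Let $\zeta^{\mathcal T}$ be $\zeta$ with its entries in $\mathcal T$ set to zero, and let $H=H_{\zeta^{\mathcal T}}$. For $n\in\{0,1\}^{d+1}$, the variable $\delta^{|n|}\partial^nH(w,t)$ is a centered Gaussian. On our cubes its variance is at most
$$C\sum_{z\in\mathcal G}\big(1+|t-\langle w,z\rangle|/\delta\big)^{-2}\le C'\delta^{-(d-1)},$$
because a slab of width $2\delta$ contains $O(\delta^{-(d-1)})$ points of $\mathcal G$.

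On an interval of length $\delta$, $\sup|f|$ is at most the average of $|f|+\delta|f'|$. Applying this in each coordinate gives, on each cube,
$$\mathbb E\sup|H|\le C_2\,\delta^{-(d-1)/2}.$$

Let $\mathcal B_{\mathcal T}$ be the set of $\alpha$ that vanish on $\mathcal T$ and satisfy $|H_\alpha|\le\frac A2\delta^{-(d-1)/2}$ on every cube. Each cube imposes a closed symmetric convex condition. By Markov's inequality, $\zeta^{\mathcal T}$ meets it with probability at least $1-2C_2/A$. The Gaussian correlation inequality [20] states that an intersection of such sets has probability at least the product of their probabilities. For a large constant $A$, therefore,
$$\mathbb P\{\zeta^{\mathcal T}\in\mathcal B_{\mathcal T}\}\ge(1-2C_2/A)^{C_1K}\ge e^{-K/6400}.$$

A standard Gaussian vector lies at Euclidean distance at least $u$ from a closed set $\mathcal B$ with probability at most $e^{-u^2/4}/\mathbb P(\mathcal B)$ [21]. Hence
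$$\mathbb P\big\{\operatorname{dist}_2(\zeta^{\mathcal T},\mathcal B_{\mathcal T})\ge\sqrt K/20\big\}\le e^{-3K/6400}.$$
Choose $\eta\le1/32$ so small that at most $e^{K/6400}$ sets $\mathcal T$ have size at most $\eta K$. With probability tending to one, all these distances are below $\sqrt K/20$. Since $\mathbb P\{\zeta_z\ge1\}>1/8$, the set $\mathcal A=\{z:\zeta_z\ge1\}$ also has at least $K/8$ elements with probability tending to one.

Fix a $\zeta$ with both properties, and let $\alpha(\mathcal T)$ be the point of $\mathcal B_{\mathcal T}$ nearest to $\zeta^{\mathcal T}$. It vanishes on $\mathcal T$ and satisfies (9). By the Cauchy–Schwarz inequality,
$$\sum_{z\in\mathcal A}\alpha_z\ge|\mathcal A|-|\mathcal T|-\frac{\sqrt{|\mathcal A|K}}{20}\ge|\mathcal A|\Big(1-\frac14-\frac{\sqrt8}{20}\Big)\ge\frac{|\mathcal A|}2.\qquad∎$$
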